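# First-Choice Maximality Meets Weak Strategyproofness: Tight Bounds on Ex-post Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized mechanisms that assign $m$ indivisible items to $n\ge2$ agents with strict ordinal preferences, comparing bundles and lotteries by stochastic dominance (sd). Using two agents and four items, Guo et al. [2023] showed that no neutral, weakly strategyproof mechanism has outcomes that are always first-choice maximal (FCM), Pareto efficient (PE), and envy-free up to one item (EF1). We prove that such a mechanism exists **if and only if $m<2n$, or $n\ge3$ and $n$ does not divide $m$**. In these cases it can also be made sd-efficient. In all other cases the impossibility holds even without FCM and neutrality, and we determine how far EF1 must be relaxed to keep the other properties: to EF2 if $n$ divides $m$, and to EF3 if $n=2$ and $m$ is odd. Adding sd-efficiency costs nothing when $n\ge3$, but raises the optimal bound to $m-2$ items when $n=2$ and $m\ge4$.

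## 1 Introduction

How much envy must an efficient assignment mechanism tolerate if no agent is to gain unambiguously by lying? The question arises whenever agents rank individual items, such as courses or tickets, and each receives several of them.

Two common measures of efficiency are *Pareto efficiency* (PE) and *first-choice maximality* (FCM), which asks that as many agents as possible receive their favorite item [Dur et al., 2018]. For lotteries, *sd-efficiency* (sd-E) strengthens PE [Bogomolnaia and Moulin, 2001]. Fairness can be measured after the draw by *envy-freeness up to $k$ items* (EF$k$) [Budish, 2011], and before it by *sd-weak-envy-freeness* (sd-WEF).

Guo et al. [2023] designed two mechanisms whose outcomes are FCM, PE and EF1. Neither is *sd-weakly strategyproof* (sd-WSP): a misreport can yield a lottery that stochastically dominates the truthful one. Their Proposition 1 shows that every neutral mechanism with these outcomes has this defect. Its proof uses two agents and four items, so it excludes a mechanism that works at all sizes but says nothing about any other given size. This leaves the following question: *for $n$ agents and $m$ items, what is the least $k$ for which FCM, PE, EF$k$ and sd-WSP are compatible?*

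**Our contributions.** We answer this question for all $n\ge2$ and $m\ge1$, with and without sd-E (Table 1).

| Size | Least $k$ | Least $k$ with sd-E | Upper bounds | Lower bounds |
|---|:-:|:-:|---|---|
| $m<2n$ | 1 | 1 | T1, P4 | |
| $n\ge3$, $m>2n$, $n\nmid m$ | **1** | **1** | T1 | |
| $n\ge3$, $m\ge2n$, $n\mid m$ | 2 | 2 | T1 | P2 |
| $n=2$, $m\ge4$ even | 2 | $m-2$ | T2, P4 | P1 |
| $n=2$, $m\ge5$ odd | 3 | $m-2$ | T2, P4 | P1 |

*Table 1: The least $k\ge1$ for which some sd-WSP mechanism has only FCM, PE and EF$k$ outcomes. T and P refer to theorems and propositions below. Every entry is attained by a neutral polynomial-time mechanism, which is also sd-WEF if $m\ge2n$.*

- For $m>n\ge3$, the *blocker-pays draft* is FCM, sd-E and sd-WSP. All its outcomes are EF1 if $n\nmid m$, and EF2 otherwise (Theorem 1). It uses the probability of receiving one leftover item as a currency.
- For $n=2$ and $m\ge4$, the *truncated greedy mechanism* attains the optimal envy under ex-post PE (Theorem 2).
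- We prove matching lower bounds (Propositions 1 and 2). We also show that strengthening sd-WSP to lexicographic strategyproofness, while keeping FCM and PE, forces envy linear in $m$ for each fixed $n$ (Proposition 3).

**Related work and Discussions.** The closest results besides Guo et al. [2023] are impossibilities for deterministic rules. Coreno and Balbuzanov [2026] show that efficiency, EF1 and weak strategyproofness conflict, using instances where all agents receive equally many items. Caspari [2026] proves a related result. Chernulich and Yenmez [2026] show that no EF1 picking sequence is weakly strategyproof once two agents receive several items. For two agents they extend this to all neutral non-wasteful rules. Our lower bounds cover randomized mechanisms, and Theorem 1 shows that the conflict disappears when $n\ge3$ and $n\nmid m$.

For lotteries with fixed multi-unit demands, sd-E and sd-WSP are incompatible with sd-envy-freeness [Kojima, 2009], and with anonymity plus neutrality [Aziz and Kasajima, 2017]. Our mechanisms let expected bundle sizes depend on the reports, and they are not anonymous. Bu and Tao [2024] obtain the stronger incentive guarantee of truthfulness in expectation with bounded ex-post envy, but their efficient mechanism requires bi-valued utilities.

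We borrow three ideas. Serving first choices first and then proceeding in rounds follows Guo et al. [2023]. Letting an agent's statements affect only the shares of others is familiar from impartial division [de Clippel et al., 2008]. The greedy step in Section 4 is a form of the best response to a sincere picker [Kohler and Chandrasekaran, 1971; Bouveret and Lang, 2014].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $M$ the set of $m$ items. A *profile* $R=(\succ_j)_{j\in N}$ lists strict linear orders on $M$. The *upper sets* of $\succ_j$ are the sets $U(\succ_j,o)=\{o\}\cup\{o':o'\succ_j o\}$.

**Allocations, Assignments, and Mechanisms.** An *assignment* $A$ partitions $M$ into bundles $A(j)$. (Efficiency would force all items to be assigned in any case.) A *mechanism* maps each profile to a lottery over assignments, and its *outcomes* are the assignments with positive probability. The lottery induces a *random assignment* $P$, where $P(j,o)$ is the probability that $j$ receives $o$. The row $P(j)$ is $j$'s *random allocation*.

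For a vector $p$ on $M$, write $p(U)=\sum_{o\in U}p(o)$ and call $|p|=p(M)$ its *size*. We identify sets with their indicator vectors.

### 2.1 Desirable Properties

We write $p\succeq^{sd}_j p'$, and say that $p$ *dominates* $p'$, if $p(U)\ge p'(U)$ for every upper set $U$ of $\succ_j$. This relation is a partial order, and it implies $|p|\ge|p'|$. We say that $p$ *lexicographically dominates* $p'$ if $p$ is larger at the best item on which they differ.

An assignment $A$ satisfies:

1. **PE** if no other assignment lexicographically improves every bundle that it changes.
2. **FCM** if it maximizes the number of agents who receive their first choice. Equivalently, every item that someone ranks first goes to an agent who ranks it first.
3. **EF$k$** if, for all $i,j$, we have $A(j)\succeq_j^{sd}A(i)\setminus X$ for some set $X$ of at most $k$ items. Equivalently, $|A(i)\cap U|\le|A(j)\cap U|+k$ for all upper sets $U$ of $\succ_j$.

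A mechanism has these properties *ex post* if all its outcomes do. Thus one lottery must satisfy them jointly, as in the impossibility proof of Guo et al. [2023].

A mechanism satisfies the following properties if the stated conditions hold for its random assignment $P$ at every profile:

1. **sd-E**: no $Q\ne P$ has $Q(j)\succeq_j^{sd}P(j)$ for all $j$.
2. **sd-WEF**: $P(i)\succeq_j^{sd}P(j)$ implies $P(i)=P(j)$.
3. **sd-WSP**: if a misreport by $j$ yields $P'$ with $P'(j)\succeq_j^{sd}P(j)$, then $P'(j)=P(j)$.
4. **Neutrality**: relabeling the items relabels $P$ accordingly.

We use two standard facts. Say that $o$ *points to* $o'$ if an agent with a positive share of $o$ prefers $o'$ to $o$.

**Lemma 1** (Bogomolnaia and Moulin [2001]; Guo et al. [2023], Lemmas 1 and 2). *An assignment is PE, and a random assignment is sd-E, if and only if its pointing relation is acyclic.*

In particular, sd-E implies ex-post PE.

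**Lemma 2** (Birkhoff–von Neumann). *A random assignment whose rows have size at most one is induced by a lottery in which every agent receives at most one item. Such a lottery can be found in polynomial time.*

## 3 Blocker-Pays Draft

Let $m>n\ge3$. An agent can manipulate a draft by taking a contested item early and collecting an uncontested favorite later. In doing so she blocks someone's request. The *blocker-pays draft* (BPD) charges her a small amount of probability for each such block. The charge goes to a third agent, so nobody earns anything by being blocked.

Let $q=\lfloor m/n\rfloor$. Agent $j$ will draft $q_j$ items. Each of the $r$ leftover items is cut into $K$ *slices* of probability $1/K$, and $j$ chooses $s_j$ slices. The parameters are as follows.

- If $n\nmid m$, set $q_j=q$ for all $j$, $r=m-qn$ and $K=n^2$. Set $s_1=(r-1)n$, and $s_j=(r-1)n+2j-1$ for $j\ge2$.
- If $n\mid m$, set $r=1$ and choose any integer $K\ge n^2$. Set $q_1=q-1$ and $s_1=K-n(n+1)/2$. For $j\ge2$, set $q_j=q$ and $s_j=j$.

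In both cases $q_j\ge1$, and

$$\sum_j q_j=m-r,\qquad \sum_j s_j=rK-1,\qquad 0\le s_j\le K-1, \tag{1}$$

$$q_1K+s_1<q_2K+s_2<\dots<q_nK+s_n. \tag{2}$$

**Algorithm 1: Blocker-Pays Draft (BPD)**

1. *Draft.* There are rounds $c=0,1,\dots,q$. In round $c$, agent $i$ has turn number $t=cn+i$. Over the whole draft, each agent requests items in the order of her list, never repeating a request. A request for a free item is *granted*. Any other request is *blocked* by the item's holder.
   - In round $0$, each agent makes exactly one request.
   - In round $c\ge1$, agent $i$ passes if she already holds $\min(c,q_i)$ items. Otherwise she makes requests until one is granted.
2. *Charges.* A request in turn $t$ for the requester's $\rho$-th ranked item has *index* $\ell=m(t-1)+\rho$. If $j$ blocks a request of $i$ with index $\ell$, then $j$ pays $3^{-\ell}$ to the lowest-numbered agent outside $\{i,j\}$. Let $\beta_j$ be $j$'s receipts minus her payments.
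3. *Leftovers.* For $j=1,\dots,n$ in order, agent $j$ takes her $s_j$ best remaining slices. One slice is left, and each agent $j$ receives the fraction $\lambda_j=(1+\beta_j)/n$ of it.
4. Assign the leftover items with these probabilities, giving each agent at most one of them (Lemma 2).

Indices increase strictly over time, so $|\beta_j|<\sum_{\ell\ge1}3^{-\ell}=1/2$. Also $\sum_j\beta_j=0$. Hence the $\lambda_j$ lie in $(0,1)$ and sum to one. By (1),

$$|P(j)|=q_j+\frac{s_j+\lambda_j}{K},\qquad\text{where}\quad \frac{s_j+\lambda_j}{K}<1. \tag{3}$$

In particular, Step 4 is well defined.

**Example 1.** Take three agents and seven items $a,\dots,g$, with lists beginning

$$\succ_1:\ a,b,d,\dots\qquad \succ_2:\ b,e,d,\dots\qquad \succ_3:\ c,f,\dots$$

The agents draft $\{a,d\}$, $\{b,e\}$ and $\{c,f\}$. Only agent 1's request for $b$ is blocked, so $\beta_1=0$. As $K=9$ and $s_1=0$, she receives $g$ with probability $1/27$.

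If she reports $b,a,d,\dots$ instead, she drafts the better bundle $\{a,b\}$. However, she blocks agent 2's request of index $8$, and her probability of $g$ falls to $(1-3^{-8})/27$. Her new random allocation is smaller, so it does not dominate the old one. $\square$

The next lemma shows that every unambiguous improvement of a drafted bundle incurs a net charge. Its proof is in the Appendix.

**Lemma 3.** *Fix the reports of all agents other than $j$. Suppose $j$ drafts $S$ with balance $\beta_j$ when truthful, and drafts $S'$ with balance $\beta'_j$ under another report. If $S'\succeq_j^{sd}S$, then either $\beta'_j<\beta_j$, or $\beta'_j=\beta_j$ and every agent drafts the same bundle in both runs.*

**Theorem 1.** *Let $m>n\ge3$.*

1. *BPD is neutral, runs in polynomial time, and satisfies sd-WSP, sd-E and ex-post FCM.*
2. *If $n\nmid m$, it is ex-post EF1.*
3. *If $n\mid m$, it is ex-post EF2, and its outcome is EF1 with probability at least $1-n^2/K$.*
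4. *If $m\ge2n$, it is sd-WEF.*

*Proof.* The computation of $P$ does not use item labels. All indices are at most $2m^2$, so the numbers involved have polynomial length.

**sd-WSP:** Suppose a misreport gives $P'(j)\succeq_j^{sd}P(j)$, and use the notation of Lemma 3. By (3), every upper set $U$ of $\succ_j$ satisfies

$$|S\cap U|\le P(j)(U)\le P'(j)(U)<|S'\cap U|+1.$$

Hence $S'\succeq_j^{sd}S$. Comparing sizes in (3) gives $\beta'_j\ge\beta_j$. By Lemma 3, the two runs have the same drafted bundles, the same leftovers and the same $\lambda_j$.

The agents before $j$ therefore take the same slices in both runs. Let $x$ and $x'$ count, item by item, the $s_j$ whole slices that $j$ takes in the two runs. When truthful she takes the best ones, so $x(U)\ge x'(U)$ for every upper set $U$. On the other hand, $P'(j)\succeq_j^{sd}P(j)$ gives

$$x(U)\le x'(U)+\lambda_j<x'(U)+1.$$

By integrality, $x=x'$. The later agents then also choose identically, and the last slice belongs to the same item. Thus $P'(j)=P(j)$.

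**sd-E:** Order the items by the time at which they are used up, with slices taken one at a time. When an agent takes an item or a whole slice, everything she prefers is already used up. The item containing the shared slice is last in the order. So items point only to earlier items, and Lemma 1 applies.

**FCM:** In round $0$, every item that someone ranks first is granted to such an agent.

**EF1 and EF2:** Give each agent's $c$-th drafted item the label $c$. When she takes it, all items with larger labels and all leftovers are free, so she prefers it to each of them.

If $n\nmid m$, give the leftovers label $q+1$. Every bundle then has one item of each label $1,\dots,q$, and at most one of label $q+1$. Remove the item of label $1$ from $A(i)$, and match its item of label $c+1$ to the item of label $c$ in $A(j)$. This proves EF1.

If $n\mid m$, the same matching shows that the drafted bundles satisfy the EF1 inequalities, because every agent has labels $1,\dots,q-1$. Adding the single leftover gives EF2. If agent 1 receives the leftover, give it label $q$, and the matching proves EF1. This happens with probability at least $s_1/K\ge1-n^2/K$.

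**sd-WEF:** Let $m\ge2n$ and $i\ne j$. We show that $P(i)\not\succeq_j^{sd}P(j)$.

- If $i<j$, then $|P(i)|<|P(j)|$ by (2) and (3).
- If $j=1$, then $j$ receives her first choice with certainty.
- If $2\le j<i$, let $o$ be the item that $j$ drafts in round $2$. Once she takes it, all of $U(\succ_j,o)$ is assigned. She holds two items of this set, and $i$ holds at most one. $\blacksquare$

**Remark 1.** The charges can be exponentially small. They rule out manipulations that are beneficial under every positive additive utility consistent with the ranking, which is what sd-WSP asks. An agent with a particular utility function may still gain. Proposition 3 shows that, for large $m$, this is unavoidable under FCM, PE and bounded envy.

## 4 Truncated Greedy Mechanism

With two agents there is no third party to pay. The *truncated greedy mechanism* (TGM) lets agent 2 collect agent 1's charges, but attaches a risk to them: whenever her expected size rises, so does her probability of losing a better item.

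Let $n=2$ and $m\ge4$. Put $h=\lceil m/2\rceil$ and $e=\lfloor m/2\rfloor-1\ge1$. Call a set *admissible* if, for each $i=1,\dots,e$, it contains at most $i-1$ of agent 1's top $2i-1$ items.

These constraints are nested, so the admissible sets form a matroid. The constraint for $i=e$ bounds its rank by $m-e=h+1$. Deleting from $M$ the items that agent 1 ranks $1,3,\dots,2e-1$ attains this bound.

Let $v(o)=2^{m-\rho}$ if agent 2 ranks $o$ in position $\rho$. Then $v(X)<2^m$ for every $X\subseteq M$.

**Algorithm 2: Truncated Greedy Mechanism (TGM)**

1. Scan the items in the order $\succ_2$, keeping an item whenever the kept set remains admissible. Let $g_1,\dots,g_{h+1}$ be the kept items in order, and let $G_s=\{g_1,\dots,g_s\}$.
2. Put $S=M\setminus G_h$, $B=M\setminus G_{h+1}$, and
$$\delta=\frac{2^m v(S)+v(B)}{3\cdot4^m}\in(0,1/3).$$
3. Give agent 2 the bundle $G_{h-1}$, $G_h$ or $G_{h+1}$ with probability $\delta$, $1-3\delta$ or $2\delta$, respectively. Agent 1 receives the rest.

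Thus $|P(2)|=h+\delta$, and $\delta$ is strictly increasing in the pair $(v(S),v(B))$ ordered lexicographically. The optimality of the matroid greedy algorithm [Gale, 1968] gives

$$G_{|X|}\succeq_2^{sd}X\quad\text{for every admissible }X. \tag{4}$$

The following lemma is proved in the Appendix.

**Lemma 4.** *Let $s\le h+1$ and $X=M\setminus G_s$. The assignment $(X,G_s)$ is PE. Moreover, if $X'\ne X$, $|X'|=|X|$ and $X'\succeq_1^{sd}X$, then $v(X')>v(X)$.*

**Theorem 2.** *For $n=2$ and $m\ge4$, TGM is neutral, runs in polynomial time, and satisfies sd-WSP, sd-WEF, ex-post PE and ex-post FCM. It is ex-post EF2 for even $m$, and ex-post EF3 for odd $m$.*

*Proof.* Neutrality and the running time are immediate, and Lemma 4 gives PE.

**FCM:** No admissible set contains agent 1's first choice, and every other singleton is admissible. So if agent 2 has a different first choice, it is $g_1\in G_{h-1}$.

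**sd-WEF:** Agent 1 always receives her first choice, and $|P(2)|>|P(1)|$.

**EF2 and EF3:** Agent 1 holds at least $\min(\lceil t/2\rceil,e)$ of her top $t$ items. Agent 2's excess over her on this set is therefore at most $m-2e$. This equals $2$ for even $m$ and $3$ for odd $m$.

Now sort agent 2's top $t$ items by $\succ_1$. Those in even positions form an admissible set. By (4), agent 2 holds at least $\min(\lfloor t/2\rfloor,h-1)$ of her top $t$ items. Agent 1's excess on this set is at most $\max(1,m-2h+2)\le2$.

**sd-WSP for agent 2:** Use primes for a misreport with $P'(2)\succeq_2^{sd}P(2)$. Comparing sizes gives $\delta'\ge\delta$. Admissibility is unchanged, so (4) gives $G_s\succeq_2^{sd}G'_s$ for all $s$. At $U=U(\succ_2,g_h)$ we obtain

$$h-\delta=P(2)(U)\le P'(2)(U)\le h-\delta'.$$

Hence $\delta'=\delta$. The two lotteries now use the same weights, so $P(2)\succeq_2^{sd}P'(2)$. Thus $P'(2)=P(2)$.

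**sd-WSP for agent 1:** Use primes for a misreport with $P'(1)\succeq_1^{sd}P(1)$. The function $v$ is unchanged, and comparing sizes gives $\delta'\le\delta$. Writing $g=g_{h+1}\in S$, we have

$$P(1)=\mathbf 1_S-2\delta\,\mathbf 1_{\{g\}}+\delta\,\mathbf 1_{\{g_h\}}.$$

Every upper set $U$ of $\succ_1$ thus satisfies $|S\cap U|-2\delta\le|S'\cap U|+\delta'$. As $2\delta+\delta'<1$, we get $S'\succeq_1^{sd}S$. If $S'\ne S$, Lemma 4 gives $\delta'>\delta$, a contradiction. So $S'=S$. Also $g'_h=g_h$, since this is agent 2's worst item outside $S$.

Let $g'=g'_{h+1}$. If $g\succ_1g'$, then $B'=S\setminus\{g'\}$ dominates $B=S\setminus\{g\}$ and differs from it. Lemma 4 again gives $\delta'>\delta$. If $g'\succ_1g$, then at $U=U(\succ_1,g')$,

$$P'(1)(U)-P(1)(U)=-2\delta'+(\delta'-\delta)\,|\{g_h\}\cap U|<0,$$

contradicting dominance. Hence $g'=g$, so $\delta'=\delta$ and $P'(1)=P(1)$. $\blacksquare$

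## 5 Impossibility Results

We first prove the lower bounds in Table 1. None assumes neutrality, and those that exclude EF1 do not assume FCM.

**Proposition 1.** *Let $n=2$ and $m\ge4$. No sd-WSP mechanism satisfies any one of the following:*

- *(a) ex-post PE and EF1;*
- *(b) ex-post FCM, PE and EF2, when $m$ is odd;*
- *(c) sd-E together with ex-post FCM and EF$(m-3)$.*

*Proof.* Suppose such a mechanism exists. In cases (a) and (b), every realized bundle has $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$ items. In case (c), the two bundle sizes differ by at most $m-3$. In all cases, each agent always receives at least two items.

The *initial segment* of size $s$ of a list consists of its first $\lfloor s\rfloor$ items and the fraction $s-\lfloor s\rfloor$ of the next. An initial segment of $\succ_j$ dominates, for $j$, every random allocation of equal or smaller size. Write $\overline L$ for the reverse of a list $L$. Call a profile *mirrored* if it has the form

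$$\succ_1:\ y,z,L\qquad\quad\succ_2:\ z,y,\overline L.$$

At a mirrored profile, agent 1 always receives $y$ and agent 2 always receives $z$. In cases (b) and (c) this follows from FCM. In case (a), EF1 gives each agent one of $y,z$, and PE determines which.

The rest of $P(1)$ is an initial segment of $L$, and so the rest of $P(2)$ is an initial segment of $\overline L$. In case (c), anything else would make two items point to each other. In cases (a) and (b), that argument applies to each outcome, and a mixture of two initial segments with consecutive integer sizes is again an initial segment. Both segments have size at least one.

Choose a mirrored profile $R^1$ that maximizes $|P(1)|$, and call this maximum $s$. Name its items as in the first row below, where $W$ lists $m-3$ items. Define $R$ and $R^2$ by the other rows.

| Profile | Agent 1 | Agent 2 |
|---|---|---|
| $R^1$ | $x,d,a,W$ | $d,x,\overline W,a$ |
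| $R$ | $a,x,W,d$ | $d,x,\overline W,a$ |
| $R^2$ | $a,x,W,d$ | $x,a,d,\overline W$ |

The profile $R^2$ is also mirrored, so agent 2's size there is some $s'\ge m-s$.

Let $R$ be the true profile, with random assignment $P$. By moving to $R^1$, agent 1 obtains $x$, $a$ and an initial segment of $W$. This is the initial segment of size $s$ of her true list. By sd-WSP, either $|P(1)|>s$ or $P(1)$ equals this segment.

Likewise, by moving to $R^2$, agent 2 obtains the initial segment of size $s'$ of her true list. So either $|P(2)|>s'$ or $P(2)$ equals that segment.

Since $|P(1)|+|P(2)|=m\le s+s'$, both agents receive their segments. Then both receive $x$ with certainty, a contradiction. $\blacksquare$

**Proposition 2.** *If $n\ge3$ and $m=qn$ for an integer $q\ge2$, no sd-WSP mechanism is ex-post PE and EF1.*

*Proof.* Divide the agents into the groups $\{1,2\},\{3\},\dots,\{n\}$. Partition the items into a block $C$ of size $2q$ for the first group and a block of size $q$ for each other group. Consider profiles in which everyone ranks her group's block above all other items. Fix everything except the orders of agents 1 and 2 on $C$.

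An EF1 assignment gives everyone exactly $q$ items. Call an item *misplaced* if it is held outside the group of its block. If a group holds a misplaced item $o$, then by counting some item $o'$ of its own block is misplaced, and $o$ points to $o'$. Any misplaced item would thus lead to a cycle, so PE excludes misplaced items.

A mechanism as in the statement would therefore restrict to an sd-WSP, ex-post PE and EF1 mechanism for agents 1 and 2 on $C$. This contradicts Proposition 1(a). $\blacksquare$

Finally, we consider a stronger incentive requirement. Call a mechanism *lexicographically strategyproof* if no misreport yields a random allocation that lexicographically dominates the truthful one. This property implies sd-WSP, and it follows from truthfulness in expectation.

**Proposition 3.** *Let $n\ge2$ and $m\ge4$. If a lexicographically strategyproof mechanism is ex-post FCM, PE and EF$k$, then $k\ge\frac{m-2}{n-1}-2$.*

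*Proof.* Otherwise every agent always receives at least three items, since a bundle of at most two items leaves another agent at least $(m-2)/(n-1)$.

Let agent 1 report $a,d_1,\dots,d_2$ and agent 2 report $a,d_2,\dots,d_1$. Let everyone else rank a fourth item first and $d_1,d_2$ last. By FCM, some $i\in\{1,2\}$ receives $a$ with positive probability. She also receives $d_i$ with certainty. Otherwise, in some outcome she would hold an item outside $\{a,d_1,d_2\}$, and exchanging it for $d_i$ would benefit both parties.

Now suppose that her true list begins $d_i,a$. If she is truthful, FCM gives her $d_i$ and gives $a$ to agent $3-i$. The report above is therefore a lexicographic improvement, a contradiction. $\blacksquare$

## 6 Conclusion and Future Work

We have determined, for every number of agents and items, the least ex-post envy compatible with FCM, efficiency and sd-WSP. For $n\ge3$ and $m\ge2n$, EF1 is unattainable exactly when it fixes every bundle size.

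Our mechanisms rely on a fixed order of the agents. We do not know the optimal bounds for anonymous mechanisms. Randomizing the order does not settle this, because sd-WSP need not survive mixing. We also leave open whether a deterministic mechanism can be FCM, PE, EF1 and sd-WSP when $n\ge3$, $m>2n$ and $n\nmid m$.

## Appendix

**Proof of Lemma 3.** The *record* of a run lists, in order, the requests made by agents other than $j$. Each entry contains the index, the requester, the item, and the answer, which is either "granted" or the name of the blocker. Records have two properties.

- The record determines $\beta_j$, because $j$'s own requests cause payments only between other agents. An entry of index $\ell$ contributes $0$ or $\pm3^{-\ell}$ to $\beta_j$.
- Any initial part of the record determines whether there is another entry and, if so, its index, requester and item. This is because an agent's behavior in a given turn depends only on her list and the answers she has received.

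Consider the longest common initial part of the two records, and let $H$ be the set of items granted in it. Then $H$ is disjoint from $S$ and $S'$. Call $o\in S$ *early* if, in the truthful run, $j$ takes it before the first entry outside the common part. If the records coincide, all of $S$ is early.

We claim that every early item $o$ belongs to $S'$. When $j$ takes $o$ in the truthful run, everything she prefers is already held. Hence $U=U(\succ_j,o)$ is contained in $S\cup H$, and so $S'\cap U\subseteq S\cap U$. Dominance forces equality, which gives $o\in S'$.

If the records coincide, then $\beta'_j=\beta_j$ and the other agents draft the same bundles. The claim gives $S\subseteq S'$. Both sets have $q_j$ items, so $S'=S$.

Otherwise, the first differing entries concern the same request, say for item $o$ with index $\ell$, and differ only in the answer. We have $o\notin H$, since otherwise the same agent would block the request in both runs. So it is granted in one run and blocked by $j$ in the other.

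If $j$ blocked it in the truthful run, then $o$ would be early, and hence in $S'$. This is impossible, because the other run grants $o$ to someone else. So $j$ blocks the request only when she misreports. Earlier entries agree and there are finitely many later ones, so

$$\beta'_j-\beta_j<-3^{-\ell}+2\sum_{\ell'>\ell}3^{-\ell'}=0.\qquad\blacksquare$$

**Proof of Lemma 4.** We first show that

$$o\in X,\quad o'\in G_s,\quad o'\succ_1o\quad\Longrightarrow\quad o'\succ_2o. \tag{5}$$

Replacing $o'$ by $o$ in $G_s$ preserves admissibility, because agent 1 ranks $o$ lower. If $o\succ_2o'$, the resulting set would contradict (4).

Suppose the pointing relation has a cycle, and take a shortest one. Its holders alternate, since two consecutive steps of the same agent could be merged. By (5), agent 2 agrees with each of agent 1's comparisons along the cycle. This gives a cycle in $\succ_2$, which is impossible. So the assignment is PE.

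Next, $X'\succeq_1^{sd}X$ implies $X'\setminus X\succeq_1^{sd}X\setminus X'$. These two sets are disjoint, nonempty and equally large. Pair their items in the order $\succ_1$. Each pair consists of some $o'\in X'\setminus X\subseteq G_s$ and some $o\in X\setminus X'$ with $o'\succ_1o$. By (5), $v(o')>v(o)$. Summing over the pairs gives $v(X')>v(X)$. $\blacksquare$

The remaining entries of Table 1 are attained by simple mechanisms.

**Proposition 4.** *There is a neutral, polynomial-time, sd-WSP, sd-E and ex-post FCM mechanism that is*

- *(a) ex-post EF1, if $m\le n$;*
- *(b) ex-post EF$(m-2)$ and sd-WEF, if $n=2$ and $m\ge3$.*

*Proof.* (a) Divide each item that is ranked first equally among the agents who rank it first. Then let agents $1,\dots,n$ in order take their best remaining shares, each stopping when she has size one or nothing is left. All items are used up because $m\le n$. Lemma 2 gives an EF1 lottery, and FCM holds by construction. First-choice items point to nothing, and every other item points only to items used up earlier. So sd-E holds.

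For sd-WSP, an agent whose first choice is unique receives it with certainty, and this dominates every random allocation of size at most one. An agent whose first choice is shared loses her entire positive share of it by reporting another first choice. If she keeps her first choice, she faces the same remaining shares at her turn, and truthful reporting selects the best of them.

(b) Give agent 1 her first choice and agent 2 everything else. This is FCM, and it is sd-E by Lemma 1. Agent 1 receives her best single item and agent 2's report is ignored, so sd-WSP holds. Agent 1's envy is removed by deleting $m-2$ items, and agent 2's by deleting one. Finally, agent 1 has her first choice and agent 2 has the larger bundle, which gives sd-WEF.

Both mechanisms are clearly neutral and run in polynomial time. $\blacksquare$
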